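# A Short Proof of the Exponential Value of Labeled Samples with an Unknown Mixing Parameter

Claude

*Autonomous unpublished manuscript*

***Abstract*— A classifier is trained on $l$ labeled and $u$ unlabeled samples from a mixture of two known densities. The mixing parameter is unknown, and so is the assignment of the densities to the classes. Castelli and Cover proved that, when $l^{3+\epsilon}/u\to0$, the risk of the Bayesian classifier exceeds the Bayes risk by $O(1/u)+\exp\{-Dl+o(l)\}$, with an explicit Bhattacharyya exponent $D$. We give a short, elementary proof. It rests on one inequality, valid for every training set, that bounds the posterior density by the square root of a likelihood ratio. No estimator, asymptotic expansion, or limit theorem is used. The proof also removes the growth condition and sharpens the result: for all sample sizes, the excess risk lies between $c\,e^{-Dl-\sigma\sqrt l}$ and $C\{(l+u)^{-1}+e^{-Dl}\}$.**

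***Index Terms*— Labeled and unlabeled samples, Bayesian classification, mixture models, Bhattacharyya coefficient, universal portfolios, finite-sample bounds.**

## I. Introduction

We consider a two-class problem in which the class densities $f_1,f_2$ are known only as an unordered pair, and the probability $\eta$ of Class 1 is unknown. Let $R(l,u)$ be the probability of error of the Bayesian classifier trained on $l$ labeled and $u$ unlabeled samples. Let $R^*$ be the Bayes risk, and write $\bar\eta=1-\eta$.

Castelli and Cover showed in [5] that $R(l,\infty)-R^*=\exp\{-Dl+o(l)\}$, where

$$D=-\log\Big\{2\sqrt{\eta\bar\eta}\int\sqrt{f_1(x)f_2(x)}\,dx\Big\}.$$

The main theorem of their subsequent paper [6, Theorem 2] treats finite $u$. It states that, under smoothness conditions, and provided that $l^{3+\epsilon}/u\to0$,

$$R(l,u)-R^*=O(1/u)+\exp\{-Dl+o(l)\}.\tag{1}$$

Their proof replaces the Bayesian classifier by a two-stage rule based on a maximum-likelihood estimator, analyzes that rule, and then bounds the effect of the replacement. It takes nine lemmas. It also relies on Laplace expansions, Cramér's theorem, O'Neill's expansion of the error rate, and the exponent computed in [5].

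In this paper we prove (1) directly and use none of these results. The likelihood is a product of nonnegative affine functions of the mixing parameter, so it cannot have a narrow peak. This gives a pointwise bound on the posterior density whose expectation factors over the samples, and the upper bound on the risk reduces to a one-dimensional integral. The lower bound follows from Jensen's inequality. Both bounds hold for all $l$ and $u$.

Later work has mostly varied the model or the classifier; see the survey [14]. It covers parametric mixtures [15], imperfect models [18], the cluster assumption [16], and two-stage rules for multiclass nonparametric mixtures [9]. Zhu [20] analyzes Bayesian classifiers by expanding a mutual information, and for the probability of error he assumes that the conditional class probabilities stay apart. We know of no proof of (1) other than the original one.

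Several ideas in our proof are borrowed. Lower bounds on the integral of a product of affine functions, valid for every data sequence, come from the theory of universal portfolios [7]. Cover and Ordentlich [8] obtain the order $n^{-1/2}$ for $n$ factors and the Dirichlet$(1/2,1/2)$ prior, and Blum and Kalai [4] argue, as we do, by integrating over nearby parameter values. Controlling a posterior through Bhattacharyya coefficients is classical [12], [11], [3], and square roots play a role similar to ours in [2] and [19]. Lemma 1 is a standard margin argument [13], [1]. Lemma 4 combines a two-point bound [12] with tilting as in [17]. The step that shortens the proof is Lemma 2, which applies a portfolio-type bound at two parameter values and takes the geometric mean.

## II. Framework and Preliminaries

We use the model of [6, Sec. IV]. Two densities $g_1,g_2$ on $\mathbb R^m$ are given. The weight $\zeta$ of $g_1$ has prior density $h$ on $[0,1]$ and actual value $\zeta_0$. The class $Z$ to which $g_1$ belongs is uniform on $\{1,2\}$ and independent of $\zeta$. Thus $(f_1,f_2,\eta)$ equals $(g_1,g_2,\zeta_0)$ if $Z=1$, and $(g_2,g_1,\bar\zeta_0)$ if $Z=2$.

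Given $\zeta$ and $Z=z$, all samples are independent. A labeled sample $(X,\theta)$ has density

$$p_{\zeta,z}(x,\theta)=\begin{cases}\zeta g_1(x),&\theta=z,\\ \bar\zeta g_2(x),&\theta\ne z,\end{cases}$$

and an unlabeled sample $X'$ has density $q_\zeta=\zeta g_1+\bar\zeta g_2$. Integrals over labeled samples include the sum over the labels. The training set $Q$ has size $n=l+u\ge1$ and likelihood

$$L_z(\zeta)=\prod_{i=1}^l p_{\zeta,z}(X_i,\theta_i)\prod_{j=1}^u q_\zeta(X_j').\tag{2}$$

The posterior density of the pair $(\zeta,Z)$ is

$$\psi_z(\zeta)=\frac{h(\zeta)L_z(\zeta)}{N},\qquad N=\int_0^1h\,(L_1+L_2)\,d\zeta .$$

Put $g=g_1+g_2$, discard the points where $g=0$, and let $\tau=g_2/g\in[0,1]$. Then $\zeta g_1-\bar\zeta g_2=(\zeta-\tau)g$. Given $Q$ and a new observation $x$, the probability of Class 1 minus that of Class 2 is therefore a positive multiple of

$$S(x)=\int_0^1\big(\zeta-\tau(x)\big)\big(\psi_1(\zeta)-\psi_2(\zeta)\big)\,d\zeta.\tag{3}$$

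The Bayesian classifier, which is test (6) of [6], decides Class 1 if $S(x)>0$ and Class 2 if $S(x)<0$. Ties may be broken in any way.

We write $R(l,u)$ for its probability of error given $\zeta=\zeta_0$, and $\Delta R(l,u)=R(l,u)-R^*$. Exchanging the two labels exchanges $L_1$ with $L_2$ and negates $S$. Hence, if ties are broken by a fair coin, the risk is the same for both values of $Z$, and our results also hold conditionally on $Z$. In this notation

$$R^*=\int\min\{\zeta_0g_1,\bar\zeta_0g_2\}\,dx,\qquad e^{-D}=2\sqrt{\zeta_0\bar\zeta_0}\,B,\qquad B=\int\sqrt{g_1g_2}\,dx .$$

Throughout, $s$ stands for $|\zeta-\zeta_0|$. The letter $C$ denotes a finite positive constant that may change from line to line. It depends on $g_1,g_2,h,\zeta_0$, but not on $l,u,\zeta$, or $Q$.

## III. The Risk Under Unknown Association of Densities and Labels

We need only one property of the decision boundary $\{\tau=\zeta_0\}$, namely that little mass lies near it. For some constant $M$,

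$$\int_{\{|\tau-\zeta_0|\le w\}}g(x)\,dx\le Mw\qquad\text{for all }w\ge0.\tag{4}$$

We shall see that the assumptions of [6] imply (4).

*Theorem 1:* Let $0<\zeta_0<1$ and $0<B<1$, and assume (4). Let $h$ be Lipschitz on $[0,1]$, with $h(\zeta_0)>0$. Then, for all $l,u\ge0$ with $l+u\ge1$,

$$\Big(\frac12-R^*\Big)e^{-Dl-\sigma\sqrt l}\;\le\;\Delta R(l,u)\;\le\;C\Big(\frac1{l+u}+e^{-Dl}\Big),\tag{5}$$

where $\sigma^2=2(e^D-1)$.

The lower bound is positive, since $R^*\le\sqrt{\zeta_0\bar\zeta_0}\,B<1/2$. In the upper bound, the first term is the cost of locating the decision boundary, and the second is the cost of labeling its two sides.

The proof has four steps. Lemma 1 bounds the risk in terms of the posterior, Lemma 2 bounds the posterior by the square root of a likelihood ratio, and Lemma 3 bounds the expectation of that square root. Lemma 4 is the lower bound. The lemmas are proved, independently of one another, in Appendices A1–A4.

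*Proof:* For the upper bound we may assume, by symmetry, that $Z=1$. Let $E$ denote expectation when $Q$ has density $L_1(\zeta_0)$, and let $P_e(Q)$ be the conditional probability of error given $Q$. Almost surely $L_1(\zeta_0)>0$, and then $N>0$.

*Lemma 1:* The conditional probability of error satisfies

$$P_e(Q)-R^*\le M\int_0^1\big(s^2\psi_1(\zeta)+4\psi_2(\zeta)\big)\,d\zeta .$$

*Lemma 2:* For every $Q$ with $L_1(\zeta_0)>0$, every $\zeta\in(0,1)$, and $z=1,2$,

$$\psi_z(\zeta)\le C\sqrt{\frac{n}{\zeta\bar\zeta}}\;\sqrt{\frac{L_z(\zeta)}{L_1(\zeta_0)}} .$$

The expectation of the last factor is the Bhattacharyya coefficient

$$\rho_z(\zeta)=\int\sqrt{L_z(\zeta)L_1(\zeta_0)}\,dQ .$$

*Lemma 3:* Let $\gamma=\|g_1-g_2\|_1^2/16$, which is positive because $B<1$. Then

$$\rho_1(\zeta)\le e^{-\gamma ns^2},\qquad \rho_2(\zeta)\le C\,(s^2+e^{-Dl})\,e^{-\gamma ns^2}.$$

Substitute Lemma 2 in Lemma 1, take expectations, and apply Lemma 3. This gives

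$$
\begin{aligned}
E\,P_e(Q)-R^*&\le C\int_0^1(s^2+e^{-Dl})\,\sqrt n\,e^{-\gamma ns^2}\frac{d\zeta}{\sqrt{\zeta\bar\zeta}}\\
&\le C\Big(\frac1n+e^{-Dl}\Big)\int_0^1\frac{\sqrt n}{1+ns^2}\cdot\frac{1}{\sqrt{\zeta\bar\zeta}}\,d\zeta .
\end{aligned}
$$

The second line uses $s^2+e^{-Dl}\le(n^{-1}+e^{-Dl})(1+ns^2)$ and the boundedness of $(1+y)^2e^{-\gamma y}$ for $y\ge0$.

The last integral is bounded uniformly in $n$. Indeed, let $s_0=\zeta_0\bar\zeta_0/2$. Where $s\le s_0$, the second factor is bounded and the first has integral at most $\pi$. Where $s>s_0$, the first factor is at most $1/(2s_0)$ and the second has integral at most $\pi$. This proves the upper bound in (5). The next lemma completes the proof.

*Lemma 4:* If $0<\zeta_0<1$ and $B>0$, then every classifier, even one that is told $\zeta_0$, satisfies the lower bound in (5). □

We now deduce the theorem of Castelli and Cover. Its hypotheses involve the surface integral

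$$J(t)=\int_{\{tg_1=\bar tg_2\}}\frac{(g_1+g_2)^2}{\|\nabla(tg_1-\bar tg_2)\|}\,d\mathcal H^{m-1},\tag{6}$$

where $\mathcal H^{m-1}$ is surface measure (counting measure if $m=1$). It is assumed that $J$ exists, is finite, and is twice differentiable outside a finite set $\Xi\subset[0,1]$.

We keep two conventions that are spelled out in [6, Theorem 1] and left implicit in [6, Theorem 2]. First, the existence of (6) includes that its denominator does not vanish on the surface. Second, the prior is positive at $\zeta_0$, as the original proof also requires [6, eq. (47)].

*Corollary 1 ([6, Theorem 2], without the growth condition):* Suppose that $g_1,g_2$ are of class $C^3$ and have the same support, that $h$ is of class $C^4$ on $[0,1]$, and that $\zeta_0\in(0,1)\setminus\Xi$. Then (1) holds, whatever the relative growth of $l$ and $u$. Moreover, the term $o(l)$ is $O(\sqrt l)$, uniformly in $u$.

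*Proof:* The prior is Lipschitz, and the common support gives $B>0$. Condition (4) follows from (6) by a change of variables, given in Appendix A5. So Theorem 1 yields (5) unless $g_1=g_2$. In that degenerate case, (5) and $R^*<1/2$ are checked directly in Appendix A5.

With $C$ as in (5), put $T=\min\{\Delta R(l,u),Ce^{-Dl}\}$. The upper bound in (5) gives $0\le\Delta R(l,u)-T\le C/u$. The lower bound, together with $T\le Ce^{-Dl}$, gives $T=\exp\{-Dl+O(\sqrt l)\}$. □

### A. An Example

Take the example of [6], in which $g_1(x)=2x$ and $g_2(x)=2(1-x)$ on $[0,1]$, and $\zeta_0=1/2$. Here $g=2$ and $\tau(x)=1-x$, so (4) holds with $M=4$. Also $R^*=1/4$, $e^{-D}=\pi/4$, and $\sigma<0.74$. For any Lipschitz prior with $h(1/2)>0$, and for all sample sizes,

$$\frac14\Big(\frac\pi4\Big)^le^{-0.74\sqrt l}\le R(l,u)-\frac14\le C\Big(\frac1{l+u}+\Big(\frac\pi4\Big)^l\Big).$$

At $l=0$ the lower bound reads $R(0,u)\ge1/2$, so unlabeled samples alone do no better than guessing.

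## IV. Discussion and Conclusions

The difficulty in (1) is that two scales must be resolved at once. The posterior of $\zeta$ has to be controlled at distance $u^{-1/2}$ from $\zeta_0$, with no logarithmic loss, and the posterior of $Z$ has to be controlled with the exact exponent $D$. Lemma 2 does both. Its factor $\sqrt n$ is cancelled by the width of $e^{-\gamma ns^2}$, and its square root produces the Bhattacharyya exponent. Since it holds for every training set, there are no exceptional events to estimate. Since labeled and unlabeled samples enter it in the same way, no relation between $l$ and $u$ is needed.

Like the statement (1), our bounds leave the coefficient of $1/u$ unspecified. Its expression through the Fisher information, discussed in [6, Secs. III and V], is a separate matter that we do not treat. The proof of Lemma 2 uses the affine dependence on $\zeta$, so it does not apply as it stands when the component densities have unknown parameters.

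## Appendix

### A1. Proof of Lemma 1

Since $\psi_1+\psi_2$ integrates to one, (3) gives

$$S-(\zeta_0-\tau)=\int_0^1(\zeta-\zeta_0)\psi_1\,d\zeta-\int_0^1(\zeta+\zeta_0-2\tau)\psi_2\,d\zeta .$$

The right side is at most $W=\int_0^1(s\psi_1+2\psi_2)\,d\zeta$ in absolute value. The rule that attains $R^*$ decides by the sign of $\zeta_0-\tau$. Hence the set $A$ on which the Bayesian classifier disagrees with it lies in $\{|\tau-\zeta_0|\le W\}$. By (4),

$$P_e(Q)-R^*=\int_A|\zeta_0-\tau|\,g\,dx\le MW^2 .$$

Finally, $W^2\le\int_0^1(s^2\psi_1+4\psi_2)\,d\zeta$ by Jensen's inequality for the posterior distribution. □

### A2. Proof of Lemma 2

Let $H$ bound both $h$ and its Lipschitz constant. Fix $z$ and $\zeta\in(0,1)$, and let

$$0\le v\le r=\frac{\zeta\bar\zeta\,h(\zeta)}{2H\sqrt n}.$$

Then $\zeta\pm v\in[0,1]$ and $h(\zeta\pm v)\ge h(\zeta)/2$.

Each of the $n$ factors $\phi$ in (2) is affine and nonnegative on $[0,1]$. Thus $\phi(\zeta)=\zeta\phi(1)+\bar\zeta\phi(0)\ge\zeta\bar\zeta\,|\phi'|$, and

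$$\phi(\zeta+v)\,\phi(\zeta-v)=\phi(\zeta)^2-v^2\phi'^2\ge\Big(1-\frac1{4n}\Big)\phi(\zeta)^2 .$$

Multiply these $n$ inequalities and use $(1-\frac1{4n})^n\ge\frac34$ to get

$$L_z(\zeta+v)+L_z(\zeta-v)\ge2\sqrt{L_z(\zeta+v)L_z(\zeta-v)}\ge L_z(\zeta).$$

Integrating over $0\le v\le r$ yields

$$N\ge\frac{r\,h(\zeta)}2L_z(\zeta)=\frac{\zeta\bar\zeta\,h(\zeta)^2}{4H\sqrt n}L_z(\zeta).\tag{7}$$

The left side does not depend on $(\zeta,z)$. We may therefore take the geometric mean of (7) at $(\zeta,z)$ and at $(\zeta_0,1)$:

$$N\ge\frac{h(\zeta_0)\sqrt{\zeta_0\bar\zeta_0}}{4H}\;h(\zeta)\sqrt{\frac{\zeta\bar\zeta}{n}}\;\sqrt{L_z(\zeta)L_1(\zeta_0)} .$$

If $h(\zeta)L_z(\zeta)=0$, there is nothing to prove. Otherwise, substitute this bound in $\psi_z(\zeta)=h(\zeta)L_z(\zeta)/N$. □

### A3. Proof of Lemma 3

For any two densities $p,q$, the Cauchy–Schwarz inequality gives

$$\|p-q\|_1^2\le\int(\sqrt p+\sqrt q)^2\int(\sqrt p-\sqrt q)^2\le8\Big(1-\int\sqrt{pq}\Big).$$

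Hence $\int\sqrt{pq}\le\exp\{-\|p-q\|_1^2/8\}$. In particular, $B\le e^{-2\gamma}$.

By independence, $\rho_z(\zeta)$ is a product of one such coefficient per sample. We have

$$\|p_{\zeta,1}-p_{\zeta_0,1}\|_1=2s\ge s\|g_1-g_2\|_1=\|q_\zeta-q_{\zeta_0}\|_1 .$$

It follows that $\rho_1(\zeta)\le e^{-2\gamma ns^2}$, which proves the first claim, and that $\rho_2(\zeta)\le\beta^le^{-2\gamma us^2}$, where

$$\beta=\int\sqrt{p_{\zeta,2}\,p_{\zeta_0,1}}=\Big(\sqrt{\bar\zeta\zeta_0}+\sqrt{\zeta\bar\zeta_0}\Big)B .$$

It remains to show that $\beta^le^{\gamma ls^2}\le C(s^2+e^{-Dl})$.

Suppose that $ls\le1$, and put $\kappa=1/(\zeta_0\bar\zeta_0)$. Both $\zeta/\zeta_0$ and $\bar\zeta/\bar\zeta_0$ are at most $1+\kappa s$, so $\beta\le e^{-D+\kappa s}$. Therefore $\beta^le^{\gamma ls^2}\le e^{\kappa+\gamma}e^{-Dl}$.

Suppose that $ls>1$. By the Cauchy–Schwarz inequality, $\beta\le B\le e^{-2\gamma}$. Therefore $\beta^le^{\gamma ls^2}\le e^{-\gamma l}\le(\gamma l)^{-2}\le s^2/\gamma^2$. □

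### A4. Proof of Lemma 4

Write $L_z=L_z(\zeta_0)$ and $p_z=p_{\zeta_0,z}$. If a classifier errs with probability $P_e(Q)$ given $Q$ and $Z=1$, then it errs with probability $1-P_e(Q)$ given $Q$ and $Z=2$. Both numbers are at least $R^*$. Its excess risk is therefore

$$\frac12\int\big[(P_e-R^*)L_1+(1-P_e-R^*)L_2\big]\,dQ\ge\Big(\frac12-R^*\Big)\int\min\{L_1,L_2\}\,dQ .\tag{8}$$

The function $\nu=e^D\sqrt{p_1p_2}$ is a probability density for one labeled sample. On $\{\nu>0\}$, let $Y=\frac12\log(p_1/p_2)$. Exchanging the labels preserves $\nu$ and negates $Y$, so $Y$ is symmetric under $\nu$. Moreover,

$$1+\tfrac12E_\nu Y^2\le E_\nu\cosh Y=e^D\int_{\{\nu>0\}}\frac{p_1+p_2}2\le e^D .$$

Thus $E_\nu Y=0$ and $E_\nu Y^2\le\sigma^2$, so independent copies of $Y$ satisfy $E_\nu|Y_1+\dots+Y_l|\le\sigma\sqrt l$.

The unlabeled factors are common to $L_1$ and $L_2$ and integrate to one. Using $\min\{a,b\}=\sqrt{ab}\,e^{-|\log(a/b)|/2}$ for $a,b>0$, and then Jensen's inequality, we obtain

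$$\int\min\{L_1,L_2\}\,dQ=e^{-Dl}\,E_\nu e^{-|Y_1+\dots+Y_l|}\ge e^{-Dl-\sigma\sqrt l}.$$

Together with (8), this proves the lemma. □

### A5. Details for Corollary 1

*Condition (4).* We use the coarea formula [10, Sec. 3.4]: if $\tau$ is of class $C^1$ on an open subset of $\mathbb R^m$ and $\varphi\ge0$ is a Borel function on that set, then

$$\int\varphi\,\|\nabla\tau\|\,dx=\int_{\mathbb R}\int_{\{\tau=t\}}\varphi\,d\mathcal H^{m-1}\,dt .$$

Choose $w_0>0$ so that $I=[\zeta_0-w_0,\zeta_0+w_0]$ lies in $(0,1)\setminus\Xi$. On $I$ the function $J$ is continuous, hence bounded. Since $tg_1-\bar tg_2=(t-\tau)g$, the surface in (6) is $\{\tau=t\}$, and the integrand there equals $g/\|\nabla\tau\|$. For $w\le w_0$, the coarea formula on $\{g>0\}$ gives

$$\int_{\{|\tau-\zeta_0|\le w\}}g\,dx=\int_{\zeta_0-w}^{\zeta_0+w}J(t)\,dt\le2w\max_IJ .$$

For $w>w_0$, the left side is at most $2\le2w/w_0$. This proves (4).

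*The case $g_1=g_2$.* Here $\tau\equiv1/2$ and $1/2\in\Xi$. Hence $\zeta_0\ne1/2$ and $R^*=\min\{\zeta_0,\bar\zeta_0\}<1/2$. If $k$ of the labels equal 1, then $S$ is a positive multiple of

$$\int_0^1\big(\zeta-\tfrac12\big)\big(\zeta^k\bar\zeta^{\,l-k}-\bar\zeta^{\,k}\zeta^{l-k}\big)h(\zeta)\,d\zeta,$$

which has the sign of $2k-l$. The classifier is thus a majority vote. Given $Z=1$, it can differ from the optimal rule only if $L_2(\zeta_0)\ge L_1(\zeta_0)$. By Markov's inequality, this event has probability at most $\rho_2(\zeta_0)=e^{-Dl}$. The case $Z=2$ is symmetric. This gives the upper bound in (5), and Lemma 4 gives the lower bound. □
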